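\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Anorm}[1]{|#1|_{\A}}

\begin{document}

\title{A Short Stability Proof for Hybrid Model Predictive Control with a Terminal Neighborhood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic stability theorem of Sanfelice and Alt{\i}n for model predictive control (MPC) of hybrid dynamical systems is revisited. Its hypotheses include a control Lyapunov condition, bounds on the costs and on the value function, and existence of minimizers. As printed, the theorem is false: each of its three conclusions can fail. It is proved here, with no other restriction, under the customary additional hypothesis that the terminal constraint set is a relative neighborhood of the target set. The proof consists of one lemma, applied to the two pieces into which a time instant cuts an optimal prediction. It treats the three cases of the theorem together and needs neither continuity of the value function nor its monotonicity along solutions. Examples show that the added hypothesis cannot be dropped, nor replaced by feasibility everywhere and a linear upper bound on the value function.
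\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Model predictive control (MPC) repeatedly solves a finite-horizon optimal control problem and applies an initial part of the minimizer. Stability is classically enforced by a terminal cost and a terminal constraint set \cite{Mayne,CA,RMD}. Sanfelice and Alt{\i}n \cite{SA}, building on \cite{AS19,AS20}, develop this method for hybrid plants
\begin{equation}\label{eq:H}
\HS:\ \left\{\begin{aligned}
\dot x&=f(x,u) & (x,u)&\in C\\
x^+&=g(x,u) & (x,u)&\in D.
\end{aligned}\right.
\end{equation}
Their main result \cite[Theorem~6.2]{SA} asserts that hybrid MPC renders a closed set $\A$ asymptotically stable. It has three cases: both stage costs are positive definite, or the jump cost is and jumps persist, or the flow cost is and flows persist.

The proof in \cite{SA}, the only one we know of, uses the value function as a Lyapunov function. It rests on five auxiliary results: feasibility of the terminal set, recursive feasibility, an upper bound, continuity at $\A$, and descent \cite[5.1--5.5]{SA}. A limit argument is then made in each of the three cases.

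There is also a difficulty with the statement. The authors of \cite{SA} report removing a condition of \cite{AS19} that relates $\A$ to the terminal constraint set $X$, and they assume only $\A\subset X$. This is not enough, so the printed theorem cannot be proved. We add the usual requirement that $X$ contain all states near $\A$ at which the plant is defined. All three applications in \cite[Section~VII]{SA} meet it.

\subsection{Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~6.2]{SA}, with this one added hypothesis, from a single lemma (Lemma~\ref{lem:short} and Theorem~\ref{thm:main}). The set $\A$ may be unbounded, the plant and stage costs may be discontinuous, and the optimization times need not be periodic. The class-$\K_\infty$ bounds in the two persistent cases are weakened to class-$\K$ bounds.
\item We identify three properties that hold under the printed hypotheses alone (Theorem~\ref{thm:main}(a)--(c)).
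\item We show that existence of solutions near $\A$, stability, and attractivity can each fail without the added hypothesis (Examples~\ref{ex:E} and~\ref{ex:SA}).
\end{enumerate}

The lemma says that a prediction which stops in $X$ before the horizon costs at least the optimal value. Applied to the tail of an optimal prediction, it bounds the remaining cost from below by the value function. Applied to the head, it bounds the remaining cost from above by the terminal cost. Hence a solution that comes close to $\A$ at \emph{any} time stays close. Every solution does come close, because its total cost is finite.

The ingredients have precedents. The lemma is a hybrid form of monotonicity of the value function in the horizon \cite{Mayne,RMD}; see \cite{Lean} for a recent discrete-time study. Its proof appends the terminal feedback, as is done in \cite{SA}. Fontes \cite{Fontes} tracks the remaining cost of the current prediction in continuous time. A discrete-time version of the bound obtained from the head is used by Limon et al.\ \cite{Limon} to remove terminal constraints. Our contribution is to obtain both bounds from one statement on hybrid time domains and to read the theorem off from them. This also avoids Barbalat's lemma, used in \cite{CA,Fontes}, which requires a uniform continuity that is not available here.

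\subsection{Organization of the Paper}

Sections~\ref{sec:background}--\ref{sec:assumptions} recall the setting and the assumptions. Sections~\ref{sec:ocp} and~\ref{sec:stability} contain the proof, and Section~\ref{sec:examples} the counterexamples. The Appendix covers two borderline cases that the statement in \cite{SA} allows and its proof does not discuss: a horizon containing the origin, and a terminal cost that is differentiable but not continuously so. No result of \cite{SA} is used.

\section{Background on Hybrid Control Systems}
\label{sec:background}

We write $\Anorm{x}$ for the distance from $x\in\reals^n$ to $\A$, and $\Pi(x,u):=x$. A function $\alpha:\reals_{\geq0}\to\reals_{\geq0}$ is of class $\K$ if it is continuous, strictly increasing, and zero at zero. Hybrid times $a=(t,j)\in\reals_{\geq0}\times\nats$ are added and ordered componentwise. The \emph{length} of $(t,j)$ is $t+j$, and $(0,0)$ is abbreviated to $0$.

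\subsection{Hybrid Control Systems}

In \eqref{eq:H}, $C$ and $D$ are subsets of $\reals^n\times\reals^m$ and, as in \cite{SA}, $C$ is closed. A \emph{hybrid time domain} is a nested union of sets of the form $\bigcup_{j=0}^{J}([s_j,s_{j+1}]\times\{j\})$ with $0=s_0\leq\dots\leq s_{J+1}$. It is totally ordered, and it is closed if it is unbounded.

\begin{definition}[Solution Pair]
A function $p=(x,u)$ on a hybrid time domain is a \emph{solution pair}, or simply a \emph{pair}, if $p(0)\in C\cup D$ and the following hold.
\begin{itemize}
\item On each nondegenerate interval $\{t:(t,j)\in\operatorname{dom}p\}$, $x$ is locally absolutely continuous, $u$ is measurable and locally essentially bounded, and, almost everywhere, $(x,u)\in C$ and $\dot x=f(x,u)$.
\item If $(t,j),(t,j+1)\in\operatorname{dom}p$, then $p(t,j)\in D$ and $x(t,j+1)=g(p(t,j))$.
\end{itemize}
\end{definition}

A pair is \emph{complete} if its domain is unbounded. It has \emph{persistent flows} or \emph{persistent jumps} if its domain is unbounded in $t$ or in $j$, respectively. If the domain has a last element $e$, then $e$ is the \emph{terminal time}, $x(e)$ is the \emph{terminal state}, and the length of the pair is that of $e$.

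If $q$ starts at the terminal state of $p$, their concatenation $pq$ is a pair, with the input of $q$ used at the junction. Conversely, a time $a\in\operatorname{dom}p$ cuts $p$ into a \emph{head}, up to $a$, and a \emph{tail}, from $a$ on, shifted to start at time $0$. If the terminal state of $p$ is in $\Pi(C\cup D)$, both are pairs.\footnote{Only the condition $p(a)\in C\cup D$ needs checking. It holds if a jump follows $a$. Otherwise $u(a)$ affects neither the dynamics nor the costs and may be redefined, so it suffices that $x(a)\in\Pi(C\cup D)$. This is assumed if $a$ is terminal. If flow follows $a$, it holds because $C$ is closed and $u$ is locally essentially bounded.}

\subsection{Hybrid Control Systems under Static State-Feedback}

Given $\kappa=(\kappa_C,\kappa_D)$ with $\kappa_C,\kappa_D:\reals^n\to\reals^m$, let
\begin{align*}
C_\kappa&:=\{x:(x,\kappa_C(x))\in C\}, & f_\kappa(x)&:=f(x,\kappa_C(x)),\\
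D_\kappa&:=\{x:(x,\kappa_D(x))\in D\}, & g_\kappa(x)&:=g(x,\kappa_D(x)).
\end{align*}
A \emph{$\kappa$-pair} is a pair with $u=\kappa_C(x)$ in the interior of its intervals of flow and $u=\kappa_D(x)$ at its jumps.

\section{Hybrid MPC: Key Elements and Algorithm}
\label{sec:mpc}

\subsection{Hybrid Prediction Horizon}

Fix an integer $N\geq1$ and times $t_0\geq t_1\geq\dots\geq t_{N+1}=0$ with $t_0>0$. The \emph{prediction horizon} $\T$ and the region $\R$ under it are
\[
\T:=\bigcup_{j=0}^{N}[t_{j+1},t_j]\times\{j\},\qquad
\R:=\bigcup_{j=0}^{N}[0,t_j]\times\{j\}.
\]
The set $\R$ is compact and contains every hybrid time $a$ such that $a\leq e$ for some $e\in\T$.

\subsection{Constrained Optimal Control Problem}

Fix a terminal constraint set $X\subset\Pi(C\cup D)$, a nonempty closed set $\A\subset X$, and nonnegative costs $L_C$ on $C$, $L_D$ on $D$, and $V$ on $X$. The \emph{running cost} $\ell(a)$ of a pair $p$ is the integral of $L_C$ over its flows up to time $a$, plus the sum of $L_D$ over the jumps completed by time $a$. If $p$ has terminal time $e$ and $x(e)\in X$, its \emph{cost} is
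\[
\J(p):=\ell(e)+V(x(e)).
\]
Such a pair is \emph{feasible} if $e\in\T$. The initial states of feasible pairs form the \emph{feasible set} $\X\subset\Pi(C\cup D)$. The \emph{value function} $\J^*(\xi)$ is the infimum of $\J$ over the feasible pairs from $\xi\in\X$, and a feasible pair attaining it is \emph{optimal}. As in \cite{SA}, the integrals are taken to be well defined and $\J^*$ to be real valued.

\subsection{Receding Horizon Implementation}

\begin{definition}[MPC Solution]
An \emph{MPC solution} is a concatenation of heads of optimal pairs $p_0,p_1,\dots$, where the heads have positive lengths with infinite sum. The time $a_i$ at which the head of $p_i$ begins is the $i$-th \emph{optimization time}.
\end{definition}

This is the notion of \cite[Section~III-E]{SA}, where each optimal input is applied up to a time in its own domain. MPC solutions are complete by definition.

\section{Main Assumptions}
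\label{sec:assumptions}

The first four assumptions are hypotheses of \cite[Theorem~6.2]{SA}. The third is slightly weakened, since \cite{SA} asks that every maximal $\kappa$-pair from $X$ remain in $X$.

\begin{assumption}\label{as:unique}
State trajectories of $\dot x=f(x,u)$, $(x,u)\in C$, coincide if their initial states coincide and their inputs agree almost everywhere.
\end{assumption}

\begin{assumption}\label{as:V}
There are $\varepsilon_0>0$ and $\overline\alpha\in\K$ such that $V(x)\leq\overline\alpha(\Anorm{x})$ for all $x\in X$ with $\Anorm{x}\leq\varepsilon_0$.
\end{assumption}

\begin{assumption}\label{as:CLF}
There is a feedback $\kappa$ such that each point of $X$ is the initial state of a complete $\kappa$-pair whose state remains in $X$. The function $V$ is differentiable on an open set containing the closure of $X\cap C_\kappa$, and
\begin{equation}\label{eq:CLF}
\begin{aligned}
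\langle\nabla V(x),f_\kappa(x)\rangle&\leq-L_C(x,\kappa_C(x)) &&\text{on }X\cap C_\kappa,\\
V(g_\kappa(x))-V(x)&\leq-L_D(x,\kappa_D(x)) &&\text{on }X\cap D_\kappa.
\end{aligned}
\end{equation}
\end{assumption}

\begin{assumption}\label{as:J}
There is $\alpha^*\in\K$ such that, for each $\xi\in\X$, an optimal pair from $\xi$ exists and $\J^*(\xi)\geq\alpha^*(\Anorm{\xi})$.
\end{assumption}

The next assumption is the one that we add.

\begin{assumption}[Terminal Neighborhood]\label{as:N}
There is $\delta_0>0$ such that $X$ contains every $x\in\Pi(C\cup D)$ with $\Anorm{x}\leq\delta_0$.
\end{assumption}

The bouncing ball and the thermostat of \cite{SA} satisfy it because $X=\Pi(C\cup D)$ there. The sample-and-hold system satisfies it because $X$ is a sublevel set, at a positive level, of a continuous function vanishing on the compact set $\A$.

Finally, we name two bounds on the stage costs:
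\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $L_C(x,u)\geq\alpha_C(\Anorm{x})$ on $C$, for some $\alpha_C\in\K$;
\item $L_D(x,u)\geq\alpha_D(\Anorm{x})$ on $D$, for some $\alpha_D\in\K$.
\end{enumerate}

\section{A Property of the Optimal Control Problem}
\label{sec:ocp}

Allowing predictions to stop anywhere under the horizon changes neither the feasible set nor the value function.

\begin{lemma}\label{lem:short}
Let Assumption~\ref{as:CLF} hold. If a pair $p$ from $\xi$ has its terminal time in $\R$ and its terminal state in $X$, then $\xi\in\X$ and $\J^*(\xi)\leq\J(p)$.
\end{lemma}

\begin{IEEEproof}
Append to $p$ a complete $\kappa$-pair that remains in $X$. The resulting domain is closed, so it has a last element $(t,j)$ in $\R$, which does not precede the terminal time of $p$. If flow follows $(t,j)$, then $t=t_j$. If a jump follows, then $(t,j+1)\notin\R$, so $j=N$ or $t>t_{j+1}$. In all cases $t_{j+1}\leq t\leq t_j$. Hence the head $\bar p$ up to $(t,j)$ is feasible. Integrating and summing \eqref{eq:CLF} along the appended part\footnote{This is the fundamental theorem of calculus when $V$ is continuously differentiable. The Appendix justifies it when $V$ is only differentiable.} gives $\J(\bar p)\leq\J(p)$.
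\end{IEEEproof}

\section{Asymptotic Stability}
\label{sec:stability}

The stability notion is that of \cite[Definition~6.1]{SA}.

\begin{definition}
Hybrid MPC renders $\A$ \emph{asymptotically stable} if the initial state and the input determine the state trajectory of $\HS$, and the following hold.
\begin{itemize}
\item[(E)] For some $\delta>0$, an MPC solution starts from each $\xi\in\Pi(C\cup D)$ with $\Anorm{\xi}\leq\delta$.
\item[(S)] For each $\varepsilon>0$ there is $\delta>0$ such that MPC solutions with $\Anorm{x(0)}\leq\delta$ satisfy $\Anorm{x}\leq\varepsilon$ throughout.
\item[(A)] Every MPC solution is complete, and $\Anorm{x(t,j)}\to0$ as $t+j\to\infty$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:unique}--\ref{as:J} hold, together with one of the following:
\begin{enumerate}[label=(AS\arabic*),leftmargin=*]
\item (W1) and (W2) hold;
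\item (W2) holds and all MPC solutions have persistent jumps;
\item (W1) holds and all MPC solutions have persistent flows.
\end{enumerate}
Then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $X\subset\X$, an MPC solution starts from each point of $\X$, and MPC solutions remain in $\X$.
\item For each $\varepsilon>0$ there is $\delta>0$ such that, along every MPC solution, $x(a)\in X$ and $\Anorm{x(a)}\leq\delta$ imply $\Anorm{x(b)}\leq\varepsilon$ for all $b\geq a$.
\item Along every MPC solution, $\inf_a\Anorm{x(a)}=0$.
\end{enumerate}
If Assumption~\ref{as:N} also holds, then hybrid MPC renders $\A$ asymptotically stable.
\end{theorem}

\begin{IEEEproof}
Consider an MPC solution with running cost $\ell$, and let
\[
w_i:=\ell(a_i)+\J^*(x(a_i))
\]
be the total cost forecast at the $i$-th optimization. Given a time $a$ of the solution with $a_i\leq a\leq a_{i+1}$, cut the optimal pair $p_i$ at $a-a_i$. Both pieces have their terminal times in $\R$. The tail ends in $X$ and costs $w_i-\ell(a)$. The head, if $x(a)\in X$, costs $\ell(a)-\ell(a_i)+V(x(a))$. Lemma~\ref{lem:short}, applied to each piece, gives $x(a)\in\X$ and
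\begin{align}
\J^*(x(a))&\leq w_i-\ell(a),\label{eq:tail}\\
w_i-\ell(a)&\leq V(x(a))\quad\text{if }x(a)\in X.\label{eq:head}
\end{align}
At $a=a_{i+1}$, inequality \eqref{eq:tail} reads $w_{i+1}\leq w_i$.

(a) We have just seen that MPC solutions remain in $\X$. The lemma, applied to pairs of length zero, gives $X\subset\X$. Optimal pairs end in $X$, so they can be concatenated indefinitely from any point of $\X$. Each has length at least $\min\{t_1,1\}$, so the result is an MPC solution if $t_1>0$. The degenerate case $t_1=0$ is in the Appendix.

(b) Let $a\leq b$ and $x(a)\in X$. Take $i\leq k$ with $a_i\leq a\leq a_{i+1}$ and $a_k\leq b\leq a_{k+1}$. Since $w_k\leq w_i$ and $\ell(b)\geq\ell(a)$, Assumption~\ref{as:J}, \eqref{eq:tail}, and \eqref{eq:head} give
\[
\alpha^*(\Anorm{x(b)})\leq w_k-\ell(b)\leq w_i-\ell(a)\leq V(x(a)).
\]
Thus any $\delta\in(0,\varepsilon_0]$ with $\overline\alpha(\delta)\leq\alpha^*(\varepsilon)$ works.

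(c) By \eqref{eq:tail}, $\ell\leq w_0$ throughout. Suppose that $\Anorm{x}\geq\delta>0$ throughout. Then $\ell(t,j)\geq t\,\alpha_C(\delta)$ under (W1), and $\ell(t,j)\geq j\,\alpha_D(\delta)$ under (W2). Since the solution is complete, each of (AS1)--(AS3) makes $\ell$ unbounded, a contradiction.

Now let Assumption~\ref{as:N} hold. Then (a) gives (E). In (b), the condition $x(a)\in X$ is automatic once $\delta\leq\delta_0$, because $\X\subset\Pi(C\cup D)$. Hence (b) with $a=0$ gives (S), and (b) with a time $a$ supplied by (c) gives (A). Lastly, the domain of an input fixes the jump times and $g$ is single valued, so Assumption~\ref{as:unique} gives uniqueness of state trajectories by induction on $j$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

The examples below play no part in the proof. They satisfy all hypotheses of \cite[Theorem~6.2]{SA} as printed, and violate Assumption~\ref{as:N}.

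\begin{example}[Failure of Existence]\label{ex:E}
Take $\dot x=-x$ with $C=\reals\times\reals$ and $D=\emptyset$. Let $\A=X=\{0\}$, $V=0$, $L_C=|x|$, $N=1$, and $t_0=t_1=1$. No trajectory from $\xi\neq0$ reaches $X$, so $\X=\{0\}$. Assumptions~\ref{as:unique}--\ref{as:J} and (AS1) hold, but (E) fails. \hfill$\triangle$
\end{example}

\begin{example}[Failure of Stability and of Attractivity]\label{ex:SA}
Let $x=(r,z,\tau)$, $f=(0,0,1)$, $L_C=|z|$, and
\[
C=\{r\geq2,\ z\in\{0,\pm1/r\},\ \tau\in[0,1],\ u=0\}.
\]
The set $D$ consists of the points with $r\geq2$, $\tau=1$, and $(z,u)$ as in one of five rules:
\[
\begin{array}{c|cc|c|c}
\text{rule}&z&u&g(x,u)&L_D(x,u)\\ \hline
1&1&0&(r,0,0)&1+3/r\\
2&1&1&(r,1/r,0)&0\\
3&1/r&0&(r,-1/r,0)&0\\
4&1/r&1&(2r,1,1)&0\\
5&0\text{ or }-1/r&0&(r,0,0)&|z|
\end{array}
\]
Set $\A=[2,\infty)\times\{0\}\times[0,1]$, $X=\A\cup\{(r,1,1):r\geq2\}$, and $V=z(1+3/r)$. All these sets are closed, and all the maps are continuous on their domains. On $\Pi(C\cup D)$ we have $\Anorm{x}=|z|$.

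Assumptions~\ref{as:unique} and~\ref{as:V} are immediate. With $\kappa=(0,0)$, every maximal $\kappa$-pair from $X$ is complete and remains in $X$, and \eqref{eq:CLF} holds with equality. Every rule but the fourth resets $\tau$ to zero, and the fourth cannot be used twice in a row. So complete pairs have persistent flows, and (AS3) holds with $\alpha_C$ the identity.

Take $N\in\{1,2\}$ and $t_0=\dots=t_N=3$. Flows last at most one unit of time between jumps. Therefore a pair is feasible exactly when it has $N$ jumps and ends in $X$. The feasible sequences of rules and their costs are as follows.
\[
\begin{array}{c|c|c|c}
N&\text{initial }z&\text{rules}&\text{cost}\\ \hline
1&1&1&1+3/r\\
 &1/r&4&(1-\tau)/r+1+3/(2r)\\
 &0\text{ or }-1/r&5&(2-\tau)|z|\\ \hline
2&1&1,5&1+3/r\\
 &1&2,4&1+5/(2r)\\
 &1/r&3,5&(3-\tau)/r\\
 &1/r&4,1&(1-\tau)/r+1+3/(2r)\\
 &0\text{ or }-1/r&5,5&(2-\tau)|z|
\end{array}
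\]
In both cases $\X=\Pi(C\cup D)$, optimal pairs exist, and $\J^*(x)\geq\Anorm{x}$. Thus Assumption~\ref{as:J} holds.

For $N=1$, an MPC solution from $(r,1/r,1)$ jumps at once to $z=1$. Since $r$ is arbitrarily large, (S) fails.

For $N=2$, the optimal pair from $(r,1,1)$ uses rules 2 and 4 and ends at $(2r,1,1)$. Concatenating these pairs gives an MPC solution through $(2^kr,1,1)$ for every $k\in\nats$. Hence (A) fails, even though $\Anorm{x}\leq\J^*(x)\leq3\Anorm{x}$ on all of $\Pi(C\cup D)$. \hfill$\triangle$
\end{example}

\begin{remark}
The examples locate two gaps in the proof in \cite{SA}. First, feasibility and the bound $\J^*\leq V$ are established on $X$, but are needed on a relative neighborhood of $\A$. Second, the proof takes the limit of $\J^*(x(t,j))$ and uses it as a lower bound at all times, whereas descent is known only relative to optimization times. Along the last solution above, $\J^*$ has lower limit $0$ and upper limit $1$. So assuming continuity of $\J^*$ at $\A$, which is the conclusion of \cite[Proposition~5.4]{SA}, would not repair the theorem. In our proof, the times between optimizations are controlled by \eqref{eq:head}.
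\end{remark}

\section{Conclusion}

Under the hypotheses of \cite[Theorem~6.2]{SA}, hybrid MPC is asymptotically stabilizing provided the terminal constraint set is a relative neighborhood of the target. Without this proviso it need not be. Feasibility, stability, and convergence all follow from the fact that stopping early in the terminal constraint set is never cheaper than the optimum.

\appendix[Two Borderline Cases]

\subsection{Horizons Containing the Origin}

If $t_1=0$, then $0\in\T$ and optimal pairs may be arbitrarily short. In the proof of Theorem~\ref{thm:main}(a), choose at each step an optimal pair with a jump whenever there is one. Replace the chosen pair by its extension from the proof of Lemma~\ref{lem:short}, which is again optimal. We claim that two consecutive pairs $p$ and $q$ so obtained have total length at least $\min\{t_0,1\}$. Discarding the pairs of length zero then leaves an MPC solution.

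Suppose the claim fails. Then neither pair jumps, and $p$ ends at a state $y\in X$ at a time $(t,0)$ with $t<t_0$. By construction, the $\kappa$-pair used for the extension jumps at that point. That jump alone is a pair from $y$ ending in $X$ at time $(0,1)\in\T$, and by \eqref{eq:CLF} it costs at most $V(y)$. On the other hand, Lemma~\ref{lem:short} applies to $pq$, so optimality of $p$ and $q$ gives
\[
\J(p)\leq\J(pq)=\J(p)-V(y)+\J^*(y).
\]
Thus $V(y)\leq\J^*(y)$, and the single jump is an optimal pair from $y$. This contradicts the choice of $q$.

\subsection{Differentiable Terminal Costs}

We include a classical real-variable argument that justifies integrating \eqref{eq:CLF} when $\nabla V$ is not continuous. Consider a compact nondegenerate interval of flow of a $\kappa$-pair that remains in $X$. There $x$ is absolutely continuous with values in the closure of $X\cap C_\kappa$. So $v:=V\circ x$ is continuous, and $\dot v\leq-L_C\leq0$ almost everywhere. It suffices to show that $v$ is nonincreasing, since the increment of a nonincreasing function is at most the integral of its derivative.

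Fix $\eta>0$ and let $h(t):=v(t)-\eta t$. Then $\dot h<0$ outside a null set $Z$. Since $V$ is differentiable and $v$ is bounded, the sets
\[
E_k:=\{t:|v(s)-v(t)|\leq k|x(s)-x(t)|\text{ for all }s\},
\]
$k\in\nats$, cover the interval. If a subinterval $I$ meets $E_k$, then $h(I)$ has length at most $2\int_I(k|\dot x|+\eta)$. Covering $Z\cap E_k$ by disjoint intervals of small total length shows that $h(Z\cap E_k)$ is null. Hence $h(Z)$ is null.

Suppose $h(s)<h(s')$ for some $s<s'$. Pick $c\notin h(Z)$ strictly between these values, and let $t$ be the last time in $[s,s']$ with $h(t)=c$. Then $h>c$ on $(t,s']$, contradicting $\dot h(t)<0$. So $h$ is nonincreasing, and letting $\eta\to0$ shows that $v$ is as well.

\end{document}
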